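# SUPPORT RECOVERY BY STOCHASTIC ADMM FOR SPARSE CONTROL OF A RANDOM ELLIPTIC EQUATION: EXACT EXPONENTS AND AN EFFICIENT ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the stochastic proximal linearized ADMM of Song, Wang, Wu and Yang finds the support of a sparse optimal control. Consider a point where the optimal adjoint state stays below the sparsity threshold by a margin $m$ and the gradient noise has positive variance. With the original parameters, the $k$-th sparse iterate is nonzero there with probability $k^{-3/8+o(1)}m^{-3/2}$. This law is uniform for $m\ge k^{-1/4}(\ln k)^3$ and variances bounded away from zero. Near a regular free boundary on which the variance is positive, the wrongly classified set has expected volume $k^{-1/4+o(1)}$. Thresholding the average of the adjoint states improves this to $O(k^{-1/2})$. With slower growing proximal parameters and a margin condition at the control bounds, the average satisfies a functional central limit theorem. The resulting support estimator is locally asymptotically minimax among all estimators based on $k$ samples, including the constant.

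*Mathematics subject classification:* 90C15, 62L20, 35R60, 49M41.

*Key words:* PDE-constrained optimization, Sparse control, Stochastic ADMM, Support identification, Local asymptotic minimax.

## 1. Introduction

In optimal control of partial differential equations, an $L^1$ cost serves a geometric purpose. It makes the optimal control vanish on part of the domain, and the remaining part indicates where control devices should be installed [18]. We study how this set can be found from samples in the problem

$$
\begin{aligned}
\min_{u\in U^{ad}}\quad&\frac12\mathbb E\int_\Omega|y-y_d|^2dx+\frac\alpha2\int_\Omega|u|^2dx+\beta\int_\Omega|u|\,dx\\
\text{s.t.}\quad&-\nabla\cdot(a(x,\xi)\nabla y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\end{aligned}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded convex polyhedral domain, $y_d\in L^2(\Omega)$, and $\alpha,\beta>0$. The admissible set is $U^{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}$ with constants $u_a<0<u_b$. The parameter $\xi$ has law $\mathcal P$. The coefficient is a measurable and bounded $C^1(\bar\Omega)$-valued function of $\xi$, with $a\ge a_{\min}>0$. We write $u^*$ for the solution and $A^*=\{u^*\ne0\}$ for its support.

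Song, Wang, Wu and Yang [17] solve (1.1) by a stochastic ADMM of the kind introduced in [12]. An iteration costs one state solve and one adjoint solve, and produces a soft-thresholded iterate $z^k$. They prove an $O(\ln k/k)$ objective bound for averaged iterates. Deng, Song, Wang and Yang [5] obtain nonergodic rates for an accelerated variant and report the size of the computed support in experiments. Estimates for objective values and norms do not show that $\{z^k\neq0\}$ approaches $A^*$.

In finite dimensions, the proximal stochastic gradient method generally fails to identify the support [6, 14]. Identification is known for dual averaging [6, 9, 20], variance-reduced methods [14] and a normal map method [15]. These results rest on the convergence of the subgradient selected by the proximal step. The analysis in [17] provides no such information, and the diffusion approximations of stochastic ADMM in [21] concern a different regime, with a large penalty parameter.

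For sample average approximation in function spaces, error bounds are given in [10, 16], $L^1$ rates for bang-bang controls in [11], and limit laws for controls of uncertain dynamics in [1]. Efficiency of stochastic approximation is studied in finite dimensions in [4, 6, 13]. To our knowledge, the literature contains neither the support error of stochastic ADMM nor the best asymptotic risk for estimating $A^*$.

We prove three results.

1. *The law of a single iterate* (Theorem 3.1). Let $x$ lie in the zero set of $u^*$, with margin $m(x)\ge k^{-1/4}(\ln k)^3$ and noise variance bounded away from zero. For the parameters of [17] and every large $k$,
$$\operatorname{Prob}(z^k(x)\ne0)=k^{-3/8+o(1)}\,m(x)^{-3/2}.$$
2. *The support error* (Theorem 3.2). Near a regular free boundary on which the variance is positive, the expected volume of $\{z^k\ne0\}\triangle A^*$ is $k^{-1/4+o(1)}$. The exponent is the same for every fixed penalty parameter and every relaxation factor in $(0,2)$.
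3. *Optimal recovery* (Theorems 4.1 and 4.2). For a regular free boundary, thresholding the averaged adjoint state gives the error $O(k^{-1/2})$ with no additional PDE solves. If the proximal parameter grows like $k^\gamma$ with $1/2<\gamma<1$, and a margin condition holds at the control bounds, the error is $(C_*+o(1))k^{-1/2}$ with an explicit $C_*$. No estimator has a smaller constant in the local minimax sense.

The exponents have a geometric explanation. At a point of the zero set, the control and the multiplier form an oscillator with a period of order $k^{1/2}$ iterations. It is a discrete relative of the randomly forced elasto-plastic oscillator [2]. In a rotating frame, its state is a planar random walk which the thresholding step confines to a disc of radius $m$, up to an overshoot $\delta=k^{-1/4}$. A false nonzero requires the walk to lie in a cap of height about $\delta$, whose relative area is $(\delta/m)^{3/2}$. The main work is to justify this count, in both directions, at a prescribed iteration.

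Section 2 recalls the optimality system and the algorithm. Section 3 analyzes the sparse iterate, and Section 4 treats the averaged estimator and its optimality. Section 5 concludes.

## 2. The Model Problem and the Stochastic ADMM

### 2.1. Optimality system

We denote the $L^2$ and $L^1$ norms by $\|\cdot\|$ and $\|\cdot\|_1$. The Hilbert space $\mathcal V=H^2(\Omega)\cap H^1_0(\Omega)$ embeds compactly in $C(\bar\Omega)$. Let $S_\xi$ be the control-to-state operator, and set
$$p(u,\xi)=S_\xi(S_\xi u-y_d),\qquad H=\mathbb E[S_\xi^2].$$
Let $\Pi$ be the projection onto $[u_a,u_b]$, and let $\operatorname{soft}(t)=\operatorname{sgn}(t)(|t|-\beta)_+$.

**Lemma 2.1 (cf. [7, 17, 18]).** *Uniformly in $\xi$,*
$$\|S_\xi v\|_{\mathcal V}\le C\|v\|,\qquad\|S_\xi^2v\|_{\mathcal V}\le C\|v\|_1.\tag{2.1}$$
*Problem (1.1) has a unique solution. With $p^*=\mathbb E[p(u^*,\xi)]$, it satisfies*
$$u^*=\Psi(p^*),\qquad\Psi(t)=\Pi(-\operatorname{soft}(t)/\alpha).$$

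The first bound is $H^2$ regularity on convex domains. By duality it gives $\|S_\xi v\|\le C\|v\|_1$, and hence the second. For $u,u'\in U^{ad}$ and all $x$ and $\xi$, it follows that
$$
\begin{gathered}
|p(u,\xi)(x)|\le C,\qquad|p(u,\xi)(x)-p(u',\xi)(x)|\le C\|u-u'\|,\\
\mathbb E\langle p(u,\xi)-p(u',\xi),u-u'\rangle\ge0.
\end{gathered}\tag{2.2}
$$

We have $A^*=\{|p^*|>\beta\}$. The margin, the noise and its variance are
$$m(x)=\big||p^*(x)|-\beta\big|,\qquad\varepsilon(\xi)=p(u^*,\xi)-p^*,\qquad\sigma(x)^2=\mathbb E[\varepsilon(\xi)(x)^2].$$
The functions $m$ and $\sigma$ are continuous. Statements about volumes will use the following regularity condition.

**(R)** The free boundary $\Gamma=\{|p^*|=\beta\}$ is nonempty, and near $\Gamma$ the function $p^*$ is $C^1$ with $\nabla p^*\ne0$.

Under (R), $\Gamma$ is a compact $C^1$ hypersurface in $\Omega$. Following a smooth vector field transversal to $\Gamma$ gives coordinates $x=x(x',t)$ near $\Gamma$, with $x'\in\Gamma$ and $|t|<t_0$, such that
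$$|p^*(x(x',t))|=\beta+t,\qquad dx=J(x',t)\,dS(x')\,dt,\qquad J(x',0)=|\nabla p^*(x')|^{-1}.\tag{2.3}$$
The function $J$ is continuous and positive. For $n=1$, $dS$ is counting measure.

### 2.2. Algorithmic framework

We write the method of [17] in terms of $q^k=-\lambda^k$, the negative of its multiplier.

**Algorithm 2.1** (stochastic proximal linearized ADMM [17]).

**Input:** bounded Borel functions $u^0,z^0,q^0$ with $u_a\le u^0\le u_b$, and parameters $\rho>0$, $\varrho\in(0,2)$, $\eta^k>0$.

For $k=0,1,\dots$, draw an independent sample $\xi^k$, compute $p^k=p(u^k,\xi^k)$, and set
$$
\begin{aligned}
u^{k+1}&=\Pi\Big(u^k-\frac{\alpha u^k+p^k+q^k+\rho(u^k-z^k)}{\rho+\eta^k}\Big),\\
w^{k+1}&=q^k+\rho(1-\varrho)z^k+\rho\varrho u^{k+1},\\
z^{k+1}&=\operatorname{soft}(w^{k+1})/\rho,\qquad q^{k+1}=w^{k+1}-\rho z^{k+1}.
\end{aligned}\tag{2.4}
$$

Since $p^k$ is continuous, the iterates are defined at every point. Throughout the paper we assume
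$$\eta^k\uparrow\infty,\qquad\eta^{k+1}-\eta^k\le\alpha\quad\text{for all large }k.\tag{2.5}$$
This includes the choice $\eta^k=\alpha(k+1)$ of [17], and $\eta^k=\eta^0(k+1)^\gamma$ for $0<\gamma<1$.

For $k\ge1$ we have $q^k\in\beta\,\partial|z^k|$, and therefore
$$|z^{k+1}|\le\varrho|u^{k+1}|+|1-\varrho||z^k|,\qquad w^{k+1}-w^k=\rho\varrho(u^{k+1}-z^k).\tag{2.6}$$
In particular, all iterates are bounded by a deterministic constant.

Define
$$q^*=\operatorname{soft}(p^*)-p^*,\qquad w^*=q^*+\rho u^*,\qquad\mu^*=-(\alpha u^*+p^*+q^*).$$
Then $q^*\in\beta\,\partial|u^*|$, and $\mu^*$ is normal to $[u_a,u_b]$ at $u^*$. We denote the errors by
$$e^k=u^k-u^*,\qquad\hat q^k=q^k-q^*,\qquad W^k=w^k-w^*.$$

## 3. Analysis of the Sparse Iterate

The constants $c,C>0$ may change between occurrences. They do not depend on $x$ or $k$, and neither does the threshold implicit in "large $k$". For a given large $k$, put
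$$T=\eta^k/\alpha,\qquad\delta=T^{-1/4},\qquad\ell=(\ln T)^{1/2},\qquad\mathcal J=\{j:k-T/2\le j\le k\}.$$
By (2.5), $T\le k+C$, and $\eta^k/2\le\eta^j\le\eta^k$ for $j\in\mathcal J$.

### 3.1. Preliminaries

The first lemma combines a pointwise form of the usual ADMM energy inequality with an exponential moment recursion of the type used in [8].

**Lemma 3.1.** *There is $\theta>0$ such that, for all $x$ and $j$,*
$$\mathbb E\exp\big\{\theta\eta^j(\|e^j\|^2+|e^j(x)|^2)\big\}\le C.\tag{3.1}$$
*Moreover, for $1\le j_0<j_1$, the nonnegative functions $R^j=\hat q^j(z^j-u^*)+|\mu^*||e^{j+1}|$ satisfy*
$$\mathbb E\sum_{j=j_0}^{j_1-1}R^j(x)\le C+C\sum_{j=j_0}^{j_1-1}\frac1{\eta^j}.\tag{3.2}$$

*Proof.* The iterates are bounded, so only large $j$ need attention. Put $g^j=\alpha e^j+p^j-p^*$ and $d^j=u^{j+1}-z^j$. The $u$-update reads
$$\eta^j(e^{j+1}-e^j)+g^j+\hat q^j+\rho d^j+\mu^{j+1}-\mu^*=0,\tag{3.3}$$
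where $\mu^{j+1}$ is normal to $[u_a,u_b]$ at $u^{j+1}$. Thus $(\mu^{j+1}-\mu^*)e^{j+1}\ge|\mu^*||e^{j+1}|$. By (2.6) and $\varrho<2$,
$$
\begin{aligned}
2(\hat q^j+\rho d^j)e^{j+1}&=2\hat q^j(z^j-u^*)+2W^jd^j+2\rho|d^j|^2\\
&\ge2\hat q^j(z^j-u^*)+\frac{|W^{j+1}|^2-|W^j|^2}{\rho\varrho}.
\end{aligned}
$$
Let $V^j=\eta^{j-1}|e^j|^2+|W^j|^2/(\rho\varrho)$. Multiplying (3.3) by $2e^{j+1}$ and using Young's inequality and (2.5), we obtain pointwise
$$V^{j+1}-V^j+2R^j\le\alpha|e^j|^2-2g^je^j+|g^j|^2/\eta^j.$$

Integrate this against Lebesgue measure plus a point mass $\kappa$ at $x$. Write $\langle\cdot,\cdot\rangle_x$ and $\|\cdot\|_x$ for the associated inner product and norm, and $V_j$ for the integral of $V^j$. Let $\mathbb E_j$ denote expectation given $\xi^0,\dots,\xi^{j-1}$. For a small fixed $\kappa$, (2.2) gives
$$\mathbb E_j\langle g^j,e^j\rangle_x\ge\alpha\|e^j\|_x^2-C\kappa\|e^j\||e^j(x)|\ge\tfrac34\alpha\|e^j\|_x^2 .$$
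Set $b_j=\alpha/\eta^{j-1}$. Since $W^j$ and $g^j$ are bounded,
$$V_{j+1}+2\kappa R^j(x)\le(1-b_j/2)V_j+Cb_j+N_j,\tag{3.4}$$
where $\mathbb E_jN_j=0$ and $N_j^2\le Cb_jV_j$. For small $\theta$, Hoeffding's lemma yields
$$\mathbb E_j\exp(\theta V_{j+1})\le\exp\{\theta(1-b_j/4)V_j+C\theta b_j\}.$$
By Jensen's inequality,
$$\ln\mathbb E\exp(\theta V_{j+1})\le(1-b_j/4)\ln\mathbb E\exp(\theta V_j)+C\theta b_j.$$
This sequence is therefore bounded, which gives (3.1) after decreasing $\theta$. Taking expectations in (3.4) and summing gives (3.2). $\square$

**Lemma 3.2.** *There is $C$ such that, for large $k$ and all $x\in A^*$ with $m(x)\ge C\ell\delta^2$,*
$$\operatorname{Prob}\big(\operatorname{sgn}z^k(x)\ne\operatorname{sgn}u^*(x)\big)\le T^{-10}.$$

*Proof.* Put $b=|u^*(x)|\ge cm(x)$ and $c_\varrho=\min\{\varrho,2-\varrho\}$. By (3.1), with probability at least $1-T^{-10}$ we have $\varrho|e^j(x)|\le c_\varrho b/4$ for all $j\in\mathcal J$.

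At $x$, the number $\rho(z^j-u^*)=\operatorname{soft}(w^j)-\operatorname{soft}(w^*)$ equals $tW^j$ for some $t\in[0,1]$. Its modulus is at least $\min\{|W^j|,\rho b\}$. Since $|1-\varrho t|\le1-c_\varrho t$, (2.6) gives
$$|W^{j+1}|\le|W^j|-c_\varrho\min\{|W^j|,\rho b\}+c_\varrho\rho b/4 .$$
Hence $|W^j|$ enters $[0,\rho b/2]$ within $C/b=o(T)$ steps and stays there. It follows that $|z^k-u^*|\le b/2$. $\square$

### 3.2. The oscillator at a point of the zero set

In this subsection we fix $\sigma_0>0$ and a point $x$ with
$$|p^*(x)|<\beta,\qquad\sigma=\sigma(x)\ge\sigma_0,\qquad m=m(x)\ge\ell^6\delta .\tag{3.5}$$
Constants may depend on $\sigma_0$, and $k$ is large. Functions outside norms are evaluated at $x$. After reversing all signs if necessary, we may assume $q^*\ge0$. With $s_j=\rho z^j$, we then have
$$\hat q^j\le m,\qquad s_j>0\Rightarrow\hat q^j=m,\qquad s_j<0\Rightarrow\hat q^j\le-m.\tag{3.6}$$

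For $j\in\mathcal J$, define
$$\omega_j=\Big(\frac{\rho\varrho}{\rho+\eta^j}\Big)^{1/2},\qquad Y_j=\hat q^j+(1-\varrho)s_j,\qquad v_j=\frac{\rho\varrho u^j}{\omega_j},$$
$$\Theta_j=-\sum_{l=j}^{k-1}\omega_l,\qquad n_j=\exp(\mathrm i\Theta_j),\qquad X_j=n_j(Y_j+\mathrm iv_j).$$
We identify $\mathbb C$ with $\mathbb R^2$, so that $Y_j=X_j\cdot n_j$. Note that $\omega_j\asymp\delta^2$, $\omega_j/\omega_{j+1}=1+O(\delta^4)$ and $n_k=1$. The variables $\varepsilon_j=\varepsilon(\xi^j)(x)$ are independent, bounded and centered, with variance $\sigma^2$.

**Lemma 3.3.** *With $\Delta_j=-\mathrm i\omega_j\varepsilon_jn_j$, we have*
$$X_{j+1}=X_j+\Delta_j+r_j-\varrho s_{j+1}n_{j+1}.\tag{3.7}$$
*There is an event $E_0$ of probability at least $1-T^{-10}$ on which, for indices in $\mathcal J$,*
$$|X_j|\le C\ell,\quad|s_j|\le C\ell\delta^2,\quad|r_j|\le C\ell\delta^4,\quad\Big|\sum_{l=j}^{j'-1}\Delta_l\Big|\le C\ell\delta^2\sqrt{j'-j}.\tag{3.8}$$

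*Proof.* Let $B_j=1+\delta^{-2}(\|e^j\|+|u^j|+|z^j|)$. From (2.4),
$$\hat q^{j+1}+s_{j+1}=\hat q^j+(1-\varrho)s_j+\rho\varrho u^{j+1}.\tag{3.9}$$
Since $u^{j+1}-u^j=O(\delta^4)$, this gives
$$Y_{j+1}=Y_j+\omega_jv_j-\varrho s_{j+1}+O(\delta^4).$$

The projection $\Pi$ acts only if $|u^j|\ge\frac12\min\{|u_a|,u_b\}$, so its correction is $O(\delta^4|u^j|)$. Also, $p^*+q^*=0$ and (2.2) give $p^j+q^j=Y_j+\varepsilon_j+O(\delta^2B_j)$. Consequently
$$v_{j+1}=v_j-\omega_j(Y_j+\varepsilon_j)+O(\delta^4B_j).$$
Together these relations give (3.7), with $|r_j|\le C\delta^4B_j$ and $|X_j|\le CB_j$.

By (3.1), the $L^r$ norms of $\sqrt{\eta^j}\|e^j\|$ and $\sqrt{\eta^j}u^j$ are at most $C\sqrt r$ for $r\ge1$. The same holds for $\sqrt{\eta^j}z^j$, by (2.6), Minkowski's inequality and $\eta^{j+1}/\eta^j\to1$. Hence $\operatorname{Prob}(B_j>C\ell)\le T^{-12}$. Hoeffding's inequality and a union bound complete the proof. $\square$

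We call the last term of (3.7) a *push*. When $s_j\ne0$, its direction is $-\nu_j$, where $\nu_j=\operatorname{sgn}(s_j)n_j$. A *turn* is an interval $[j_0,j_1]$ in which $j_1$ is the first index with $\Theta_{j_1}-\Theta_{j_0}\ge2\pi$. A turn has length of order $\delta^{-2}$.

**Lemma 3.4.** *On $E_0$, the following hold in the range $k-T/4\le j\le k$.*

(i) $|X_j|\le m+C\ell\delta$.

(ii) *The sum of $|s_j|$ over a turn, or over part of one, is at most $C\ell\delta$.*

(iii) *If $s_j\ne0$, every point $P$ between $X_j+\varrho s_jn_j$ and $X_j$ satisfies*
$$m-C\ell\delta^2\le\nu_j\cdot P\le|P|\le m+C\ell\delta,\qquad|P-m\nu_j|^2\le Cm\ell\delta .$$

*Proof.* On a turn $[j_0,j_1]\subset\mathcal J$, set
$$X_j'=X_j-\sum_{l=j_0}^{j-1}(\Delta_l+r_l),\qquad R=|X_{j_0}|,\qquad\Lambda=\varrho\sum_{j=j_0+1}^{j_1}|s_j|.$$
By (3.8), there is $h_0=C\ell\delta$ that bounds both $|X'_j-X_j|$ and $|s_j|$. We have $m\ge11h_0$ for large $k$.

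If $s_j\ne0$, then (3.6) gives $\nu_j\cdot X_j'\ge m-2h_0\ge m/2$. Since $X'_{j-1}=X'_j+\varrho s_jn_j$,
$$|X_j'|^2\le|X'_{j-1}|^2-\varrho m|s_j|.\tag{3.10}$$
In particular, $|X_j|\le R+h_0$ during the turn.

At some index of the turn, $n_j$ makes an angle $O(\delta^2)$ with $X_{j_0}$. At that index,
$$R-h_0-\Lambda\le X_j'\cdot n_j\le m+2h_0.$$
Thus $\Lambda\ge R-m-3h_0$. If $R\ge m+11h_0$, summing (3.10) gives
$$|X_{j_1}|\le R-\frac{m(R-m-3h_0)}{2R}+h_0\le R-h_0 .$$

Divide $\mathcal J$ into consecutive turns, the last possibly incomplete. Initially $R\le C\ell$. After $O(\delta^{-1})$ turns, that is, after $O(\delta^{-3})=o(T)$ steps, we have $|X_j|\le m+13h_0$ at all later indices. This proves (i).

For (ii), sum (3.10) up to the last push of the interval. This gives $m\Lambda\le(m+13h_0)^2-(m-2h_0)^2$. The first chain in (iii) follows from (3.6), (3.8) and (i). Expanding $|P-m\nu_j|^2$ gives the last inequality. $\square$

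We next estimate the probability that $X_j$ lies in a small ball. The proof is a Lindeberg replacement with a backward Gaussian kernel. We place the center of the kernel so that every push changes its value in a known direction.

**Lemma 3.5.** (i) *For each fixed $K$ and every unit vector $b$,*
$$\operatorname{Prob}(|X_k-mb|\le K\ell\delta)\le C_K\ell^8\delta^2/m^2.$$

(ii) *There are $C_1,C_2$ such that, for $k-T/8\le j_1\le k$ and $|\zeta|\le m-C_1\ell\delta$,*
$$\operatorname{Prob}(|X_{j_1}-\zeta|\le C_2\ell\delta)\ge\exp(-C\ell^{4/3})\,\delta^2/m^2 .$$

*Proof.* In case (i), put $j_1=k$. For $\tau>0$ and $j\le j_1$, define
$$\Sigma_j=\tau I+\sum_{l=j}^{j_1-1}\operatorname{Cov}(\Delta_l),\qquad t_j=\tfrac12\operatorname{tr}\Sigma_j .$$
Then $t_j-t_{j+1}=\sigma^2\omega_j^2/2\asymp\delta^4$. The traceless part of $\Sigma_j$ has norm $\frac12\sigma^2|\sum_l\omega_l^2n_l^2|$. Since
$$\omega_ln_l^2=\frac{n_{l+1}^2-n_l^2}{2\mathrm i}+O(\delta^4)$$
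and $\omega_l$ is monotone, summation by parts gives $\Sigma_j=t_jI+O(\delta^2)$.

We take $\tau\ge C_0\delta^2$, with $C_0$ so large that $t_jI/2\le\Sigma_j\le2t_jI$. Let $\varphi_j$ be the centered Gaussian density with covariance $\Sigma_j$. Consider deterministic centers $\zeta_j$ with $|\zeta_{j+1}-\zeta_j|\le CM\delta^4$, where $\ell\le M\le\delta^{-1}$. For $j\ge k-T/4$, put
$$f_j=\mathbb E\,\varphi_j(X_j-\zeta_j).$$

We compare $f_{j+1}$ with $f_j$. Let $U=X_j-\zeta_j$. On $E_0$, all displacements in one step are $o(\sqrt{t_j})$. If $|U|>7\ell\sqrt{t_j}$, the kernel values before and during the step are therefore at most $T^{-8}$. The complement of $E_0$ also contributes $O(T^{-8})$, since the kernels are bounded by $C\delta^{-2}$. For $|U|\le7\ell\sqrt{t_j}$, we treat the three parts of the step in order.

*Noise.* We can write
$$\varphi_{j+1}(U+\Delta_j)=\varphi_{j+1}(U)\exp(b_1\varepsilon_j-b_2\varepsilon_j^2),$$
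with $|b_1|\le C\ell\delta^2t_j^{-1/2}$ and $0\le b_2\le C\delta^4/t_j$. The conditional mean of the exponential is
$$1+(b_1^2/2-b_2)\sigma^2+O(\ell^3\delta^6t_j^{-3/2}).$$
The same expansion holds for a Gaussian variable of variance $\sigma^2$, and for that variable the mean is exactly $\varphi_j(U)/\varphi_{j+1}(U)$. Hence
$$\mathbb E_j\varphi_{j+1}(U+\Delta_j)=\big(1+O(\ell^3\delta^6t_j^{-3/2})\big)\varphi_j(U).$$

*Drift.* On $E_0$, adding $r_j$ and moving the center multiply the kernel by $\exp\{O(\ell M\delta^4t_j^{-1/2})\}$.

*Push.* Write $\nu=\nu_{j+1}$ and $t=t_{j+1}$. At a point $P$ of the push, $|P-\zeta_{j+1}|\le C\ell\sqrt t$. By Lemma 3.4(iii), the derivative of $\ln\varphi_{j+1}(P-\zeta_{j+1})$ in the direction $-\nu$ is
$$\nu\cdot\Sigma_{j+1}^{-1}(P-\zeta_{j+1})=t^{-1}\big(m-\nu\cdot\zeta_{j+1}+O(\ell\delta)\big).\tag{3.11}$$
The implied constant does not depend on the choice of centers.

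If (3.11) is always nonpositive, we conclude that
$$f_{j+1}\le\exp(\vartheta_j)f_j+CT^{-8}.$$
If it is always nonnegative, then
$$f_{j+1}\ge\exp(-\vartheta_j)f_j-CT^{-8}.$$
Here $\vartheta_j=C(\ell^3\delta^6t_j^{-3/2}+\ell M\delta^4t_j^{-1/2})$, and
$$\sum_{j=j_0}^{j_1-1}\vartheta_j\le C\big(\ell^3\delta+\ell M\sqrt{t_{j_0}}\big).\tag{3.12}$$

For (i), we place the centers outside the disc. Take
$$\tau=\ell^2\delta^2,\qquad\zeta_j=(m+a_j)b,\qquad a_j=C'(\ell\delta+\ell^2t_j/m),\qquad M=\ell^2/m .$$
At a push, Lemma 3.4(iii) gives $|\zeta_{j+1}-m\nu|^2\le C(\ell^2t+m\ell\delta)$. Therefore
$$\nu\cdot\zeta_{j+1}=\frac{|\zeta_{j+1}|^2+m^2-|\zeta_{j+1}-m\nu|^2}{2m}\ge m+a_{j+1}-C\Big(\frac{\ell^2t}m+\ell\delta\Big).$$
Thus (3.11) is nonpositive if $C'$ is large.

Let $j_0$ be the last index with $t_{j_0}\ge m^2/\ell^6$. Then $k-j_0=o(T)$, and (3.12) is bounded. Since $f_{j_0}\le C/t_{j_0}$, we get $f_k\le C\ell^6/m^2$. Finally $a_k\le2C'\ell\delta$, so $\varphi_k(\cdot-\zeta_k)\ge c_K(\ell\delta)^{-2}$ on the ball in (i). This proves (i).

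For (ii), take $\tau=C_0\delta^2$, $\zeta_j=\zeta$ and $M=\ell$. Then (3.11) is nonnegative if $C_1$ is large. Let $j_0$ be the last index with $t_{j_0}\ge m^2\ell^{-4/3}$. Again $j_1-j_0=o(T)$, and (3.12) is at most $C\ell^{4/3}$.

On $E_0$ we have $|X_{j_0}-\zeta|\le3m$, so $f_{j_0}\ge m^{-2}\exp(-C\ell^{4/3})$. The same bound follows for $f_{j_1}$, with a larger $C$. On the other hand,
$$f_{j_1}\le C\delta^{-2}\operatorname{Prob}(|X_{j_1}-\zeta|\le7\ell\sqrt\tau)+T^{-8}.$$
This proves (ii). $\square$

### 3.3. Identification rates

**Theorem 3.1.** *Assume (2.5) and let $\sigma_0>0$. There is $C$ such that the following holds for all large $k$, with $T=\eta^k/\alpha$. At every $x$ with $|p^*(x)|<\beta$ and $\sigma(x)\ge\sigma_0$,*
$$\operatorname{Prob}(z^k(x)\ne0)\le(\ln T)^5\,T^{-3/8}m(x)^{-3/2}.\tag{3.13}$$
*If also $m(x)\ge T^{-1/4}(\ln T)^3$, then*
$$\operatorname{Prob}(z^k(x)\ne0)\ge\exp\{-C(\ln T)^{2/3}\}\,T^{-3/8}m(x)^{-3/2}.\tag{3.14}$$

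*Proof.* If $m<\ell^6\delta$, the right side of (3.13) exceeds one. We may therefore assume (3.5).

*Upper bound.* On $E_0\cap\{s_k\ne0\}$, Lemma 3.4(iii) places $X_k$ within $C\ell\delta$ of the circle of radius $m$, and within $C\sqrt{m\ell\delta}$ of $m$ or $-m$. This region is covered by $C\sqrt{m/(\ell\delta)}$ balls of the kind in Lemma 3.5(i). The probability is thus at most $C\ell^{15/2}(\delta/m)^{3/2}+T^{-10}$, which implies (3.13).

*Lower bound.* We construct an event that forces $s_k\neq0$. Put $C_3=C_1+C_2+1$ and $N=\lceil C_3\ell\rceil$. For $0\le l\le N$, let $k_l$ be the last index with $\Theta_{k_l}\le-\pi l$. Then $k_0=k$ and $k-k_N=O(\ell\delta^{-2})$.

Consider balls of radius $C_2\ell\delta$ with centers
$$m-(C_1+1)\ell\delta+\mathrm ib,\qquad2\sqrt{m\delta}\le b\le3\sqrt{m\delta}.$$
These centers have modulus at most $m-C_1\ell\delta$, and we can choose at least $c\sqrt{m\delta}/(\ell\delta)$ disjoint balls. Let $E_1$ be the event that $X_{k_N}$ lies in one of them. By Lemma 3.5(ii),
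$$\operatorname{Prob}(E_1)\ge\exp(-C\ell^{4/3})(\delta/m)^{3/2}.$$

Let $E_2$ be the event that
$$\operatorname{Re}\sum_{j=k_l}^{k_{l-1}-1}\Delta_j\ge20\delta\qquad(l=1,\dots,N).$$
The summands $\operatorname{Re}\Delta_j=\omega_j\varepsilon_j\sin\Theta_j$ are $O(\delta^2)$, and each sum has variance of order $\delta^2$. By the Berry–Esseen theorem, each inequality has probability at least $c>0$. The sums are independent of each other and of $E_1$. Hence $E_0\cap E_1\cap E_2$ has probability at least $c^N\operatorname{Prob}(E_1)-T^{-10}$, which is bounded below as in (3.14).

We work on this event. By (3.8) and Lemma 3.4(ii), $|X_j-X_{k_N}|\le C\ell^2\delta=o(\sqrt{m\delta})$ for $k_N\le j\le k$. In this range,
$$\operatorname{Re}X_j\ge m/2,\qquad\sqrt{m\delta}\le\operatorname{Im}X_j\le4\sqrt{m\delta},\qquad\sum_j|r_j|=o(\delta).\tag{3.15}$$

Suppose that $s_k=0$. Then $\operatorname{Re}X_k=\hat q^k\le m$. If no push occurs in $(k_N,k]$, then
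$$\operatorname{Re}X_k\ge m-C_3\ell\delta+20N\delta-o(\delta)>m,$$
a contradiction. So there is a last $j\in(k_N,k)$ with $s_j\ne0$. Lemma 3.4(iii) and (3.15) give
$$\operatorname{Re}X_j\ge m-17\delta,\qquad|\nu_j-1|\le C\sqrt{\ell\delta/m}\le C\ell^{-5/2}.$$
Consequently $|\Theta_j+\pi l|\le C\ell^{-5/2}$ for some $0\le l\le N$. By (3.8), the sum of the $\Delta$'s between $j$ and $k_l$ is $o(\delta)$. If $l\ge1$, it follows that
$$\operatorname{Re}X_k\ge m-17\delta+20\delta-o(\delta)>m,$$
again a contradiction.

It remains to consider $l=0$. Then $s_j>0$. Since $\Theta_j\le0$ is small,
$$v_j=\operatorname{Im}X_j\cos\Theta_j-\operatorname{Re}X_j\sin\Theta_j\ge\tfrac12\sqrt{m\delta}.$$
Thus $u^j\ge c\delta^3$, and $u^{j+1}=u^j+O(\delta^4)=(1+o(1))u^j$. Also $Y_{j-1}=X_{j-1}\cdot n_{j-1}>0$, so $s_{j-1}\ge0$ by (3.6) and (3.8). When $\varrho>1$, (3.9) at the preceding step therefore gives $s_j\le\rho\varrho u^j$. For every $\varrho\in(0,2)$, we conclude that
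$$\hat q^{j+1}+s_{j+1}=m+(1-\varrho)s_j+\rho\varrho u^{j+1}>m.$$
This forces $s_{j+1}>0$, contrary to the choice of $j$. Hence $s_k\ne0$. $\square$

**Theorem 3.2.** *Assume (2.5) and (R). Let $D\subset\Omega$ be a measurable set that contains a neighborhood of $\Gamma$ and satisfies $\inf_D\sigma>0$. Put $A^k=\{z^k\ne0\}$. For all large $k$, with $T=\eta^k/\alpha$,*
$$\exp\{-C(\ln T)^{2/3}\}\,T^{-1/4}\le\mathbb E\big|(A^k\triangle A^*)\cap D\big|\le C(\ln T)^4\,T^{-1/4}.$$

*Proof.* By (2.3), $|\{m\le t\}|\le Ct$ for all $t>0$. By Lemma 3.2, the points of $A^*$ contribute $O(\ell\delta^2)$. Put $t=\delta(\ln T)^{10/3}$. By (3.13), the remaining points of $D$ contribute at most
$$\int_\Omega\min\{1,(t/m(x))^{3/2}\}\,dx\le Ct.$$
This proves the upper bound.

For large $k$, the set $\{|p^*|<\beta,\ \ell^6\delta\le m\le2\ell^6\delta\}$ lies in $D$, and by (2.3) its volume is at least $c\ell^6\delta$. Integrating (3.14) over this set proves the lower bound. $\square$

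**Remark 3.1.** Since $T\le k+C$, no schedule satisfying (2.5) improves the exponent $1/4$ in Theorem 3.2. A set $D$ as in that theorem exists exactly when $\sigma>0$ on $\Gamma$. This holds in Example 1 of [17], where $a=\xi$ is uniform on an interval. There $p(u^*,\xi)(x)$ is a linear combination of $\xi^{-1}$ and $\xi^{-2}$. The covariance matrix of these two variables is positive definite, so $\sigma\ge c|p^*|$.

**Remark 3.2.** The proof of Theorem 3.1 uses the PDE only through (2.2). It remains valid when $\Omega$ is a finite set with counting measure. The theorem thus also holds, coordinate by coordinate, when (2.4) is applied over a box to an elastic-net problem whose convex random loss has uniformly bounded and uniformly Lipschitz gradients.

## 4. Optimal Recovery of the Support

We now estimate the support from the adjoint states that the algorithm has already computed:
$$\bar p^k=\frac1k\sum_{j=0}^{k-1}p^j,\qquad\bar A^k=\{|\bar p^k|>\beta\}.$$
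Thresholding an averaged gradient is the idea behind regularized dual averaging [20]. The use of slowly decreasing steps to gain efficiency follows [13].

### 4.1. Preliminaries

Let $d(x)$ be the distance from $p^*(x)$ to the set $\{\pm\beta,\ -\beta-\alpha u_b,\ \beta-\alpha u_a\}$ of kinks of $\Psi$. We shall use the margin condition
$$|\{d\le t\}|\le Ct\qquad(t>0).\tag{4.1}$$
Under (R), this is a restriction only at the two levels where the control bounds become active.

Let $\chi$ be the indicator of $\{u^*\notin\{u_a,0,u_b\}\}$, and define
$$Lv=v+\alpha^{-1}H(\chi v),\qquad v\in\mathcal V.$$
By (2.1), $L-I$ is compact. If $Lv=0$, testing with $\chi v$ gives $\chi v=0$, and then $v=0$. Hence $L$ is invertible.

Let $G$ be the centered Gaussian element of $\mathcal V$ with the covariance of $\varepsilon(\xi)$. Under (R), put
$$Z=L^{-1}G,\qquad C_*=\mathbb E\int_\Gamma\frac{|Z|}{|\nabla p^*|}\,dS=\sqrt{\frac2\pi}\int_\Gamma\frac{(\mathbb E Z(x)^2)^{1/2}}{|\nabla p^*(x)|}\,dS(x).$$

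The next lemma shows that the identification errors of Section 3 disappear from averages at the scale $k^{-1/2}$.

**Lemma 4.1.** *Let $\eta^j=\eta^0(j+1)^\gamma$ with $1/2<\gamma<1$. Suppose that (4.1) holds for $t\ge k^{-1/2}$. Then*
$$\mathbb E\Big\|\sum_{j=0}^{k-1}\big(e^j+\alpha^{-1}\chi(p^j-p^*)\big)\Big\|_1\le C(k^{\gamma/2}+k^{1-\gamma}\ln k)=o(\sqrt k).$$
*For fixed bounds on $a$, the constant depends on $\mathcal P$ only through the constant in (4.1).*

*Proof.* Let $Q$ be the sum over a block $j_0\le j<j_1$, where $j_0$ is large and $j_1\le\min\{2j_0,k\}$. Put $\eta=\eta^{j_0}$ and $t=C'(\ln\eta/\eta)^{1/2}$, with $C'$ large. Note that $t\ge k^{-1/2}$. We distinguish three regions.

*Points with $d\le t$.* By (2.2), (3.1) and the independence of the samples,
$$\mathbb E|Q(x)|\le C(j_0\eta^{-1/2}+j_0^{1/2})\le Cj_0\eta^{-1/2}.$$
These points contribute at most $Cj_0\eta^{-1}\sqrt{\ln\eta}$ to $\mathbb E\|Q\|_1$.

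*Points with $d>t$ and $\chi=1$.* Here $\mu^*=0$, and $u^*$ has distance at least $t/\alpha$ from $u_a$, $0$ and $u_b$. By Lemmas 3.1 and 3.2, outside an event of probability $Cj_0\eta^{-10}$ we have $\mu^{j+1}=0$ and $\hat q^j=0$ throughout the block. Then (3.3) and (2.6) give
$$\alpha Q=-\sum_j\eta^j(e^{j+1}-e^j)-(W^{j_1}-W^{j_0})/\varrho .$$
Summation by parts and (3.1) bound the mean modulus of the right side by $C\sqrt\eta$. The exceptional event contributes $Cj_0^2\eta^{-10}\le C$.

*Points with $d>t$ and $\chi=0$.* If $u^*=0$, then $R^j\ge d|z^j|$, and $Q=\sum_jz^j+O(1)$ by (2.6). If $u^*\in\{u_a,u_b\}$, then $R^j\ge d|e^{j+1}|$, and $Q=\sum_je^{j+1}+O(1)$. In both cases (3.2) gives
$$\mathbb E|Q(x)|\le\frac{Cj_0}{\eta\,d(x)}.$$
By (4.1), $\int_{\{d>t\}}d^{-1}dx\le C\ln(1/t)$.

Altogether, $\mathbb E\|Q\|_1\le C(j_0^{\gamma/2}+j_0^{1-\gamma}\ln j_0)$. Summing over dyadic blocks proves the estimate. The constants of Lemmas 3.1 and 3.2 do not depend on $\mathcal P$, which gives the last assertion. $\square$

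To formulate optimality, we perturb the law of $\xi$. Let $\mathcal T$ be the space of bounded measurable functions $h(\xi)$ with $\mathbb Eh=0$. For large $k$, define
$$d\mathcal P_{k,h}=(1+h/\sqrt k)\,d\mathcal P .$$
Write $u_{k,h}$, $p_{k,h}$ and $A_{k,h}$ for the optimal control, mean adjoint state and support under this law. The symbol $\mathbb E_{k,h}$ refers to independent samples from it. The choice $h=0$ gives the original problem.

**Lemma 4.2.** *Under (4.1), $\sqrt k(p_{k,h}-p^*)\to L^{-1}\mathbb E[h\varepsilon]$ in $\mathcal V$ for each $h\in\mathcal T$.*

*Proof.* Adding the variational inequalities of the two problems gives
$$\alpha\|u_{k,h}-u^*\|\le\|\mathbb E_{k,h}p(u^*,\xi)-p^*\|=O(k^{-1/2}).$$
Hence, in $\mathcal V$,
$$p_{k,h}-p^*=H(u_{k,h}-u^*)+k^{-1/2}\mathbb E[h\varepsilon]+O(k^{-1}).$$
In particular, $\|p_{k,h}-p^*\|_\infty=O(k^{-1/2})$. The function $\Psi$ is piecewise linear, so (4.1) implies
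$$u_{k,h}-u^*=-\alpha^{-1}\chi(p_{k,h}-p^*)+O(k^{-1})\quad\text{in }L^1.$$
Substitute this into the preceding relation, and use (2.1) and the invertibility of $L$. $\square$

The following computation is familiar from level set estimation [3]. For $v\in C(\bar\Omega)$, put $A(v)=\{|p^*+v|>\beta\}$. For a measurable set $A$, define $\Phi(A)\in L^1(\Gamma)$ by
$$\Phi(A)(x')=\int_{-t_0}^{t_0}1_A(x(x',t))J(x',t)\,dt .$$
Then $\|\Phi(A)-\Phi(A')\|_{L^1(\Gamma)}\le|A\triangle A'|$.

**Lemma 4.3.** *Under (R), $|A(v)\triangle A^*|\le C\|v\|_\infty$. If $v_k\to v$ and $v'_k\to v'$ in $C(\bar\Omega)$, and $t_k\downarrow0$, then*
$$\frac{|A(t_kv_k)\triangle A(t_kv_k')|}{t_k}\to\int_\Gamma\frac{|v-v'|}{|\nabla p^*|}\,dS,$$
$$\frac{\Phi(A(t_kv_k))-\Phi(A^*)}{t_k}\to\frac{\operatorname{sgn}(p^*)\,v}{|\nabla p^*|}\quad\text{in }L^1(\Gamma).$$

*Proof.* We have $A(v)\triangle A^*\subset\{m\le\|v\|_\infty\}$, which gives the first claim. For the limits, only $|t|\le Ct_k$ matters in the coordinates (2.3). In that range,
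$$|p^*+t_kv_k|-\beta=t+t_k\operatorname{sgn}(p^*(x'))v(x')+o(t_k),$$
uniformly in $x'$. Integrating in $t$ and using the continuity of $J$ gives both limits. $\square$

We also need the Hájek–Le Cam minimax theorem. We state its specialization to the locally asymptotically normal experiments $\mathcal P_{k,h}^{\otimes k}$ and to the norm as loss function.

**Lemma 4.4 (cf. [19, Theorem 3.11.5]).** *Let $\psi(\xi)$ be a bounded centered random element of a separable Banach space. Suppose that the space carries a centered Gaussian element $G_\psi$ with the same covariance. Let parameters $\phi_k(h)$ satisfy $\sqrt k(\phi_k(h)-\phi_k(0))\to\mathbb E[h\psi]$ for each $h\in\mathcal T$. Then all measurable estimators $\hat\phi_k$ based on $k$ samples satisfy*
$$\sup_{\mathcal I\subset\mathcal T\text{ finite}}\ \liminf_{k\to\infty}\ \max_{h\in\mathcal I}\ \sqrt k\,\mathbb E_{k,h}\|\hat\phi_k-\phi_k(h)\|\ge\mathbb E\|G_\psi\|.$$

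### 4.2. Limit law and minimax optimality

**Theorem 4.1.** *Assume (R).*

(i) *If $\eta^k=\alpha(k+1)$, then $\mathbb E|\bar A^k\triangle A^*|\le Ck^{-1/2}$.*

(ii) *Assume also (4.1), and let $\eta^k=\eta^0(k+1)^\gamma$ with $1/2<\gamma<1$. For each $h\in\mathcal T$, when the $k$ samples are drawn from $\mathcal P_{k,h}$,*
$$\sqrt k(\bar p^k-p_{k,h})\to Z\quad\text{in distribution in }\mathcal V,$$
$$\lim_{k\to\infty}\sqrt k\,\mathbb E_{k,h}|\bar A^k\triangle A_{k,h}|=C_*.$$

*Proof.* We start from
$$\bar p^k-p^*=\frac1k\sum_{j<k}\varepsilon(\xi^j)+\frac1k\sum_{j<k}He^j+\frac1k\sum_{j<k}(S_{\xi^j}^2-H)e^j.\tag{4.2}$$
In case (i), (3.1) gives $\mathbb E\|e^j\|\le C(j+1)^{-1/2}$. Hence $\mathbb E\|\bar p^k-p^*\|_{\mathcal V}\le Ck^{-1/2}$, and Lemma 4.3 proves (i).

For (ii), first let $h=0$. The last term of (4.2) is an average of martingale differences in $\mathcal V$. Its second moment is at most $Ck^{-2}\sum_{j<k}1/\eta^j=o(1/k)$. Applying Lemma 4.1 and (2.1) to the middle term, we obtain
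$$\mathbb E\Big\|\sqrt k\,L(\bar p^k-p^*)-\frac1{\sqrt k}\sum_{j<k}\varepsilon(\xi^j)\Big\|_{\mathcal V}\to0.\tag{4.3}$$

Now fix any $h\in\mathcal T$. By Lemma 4.2, the perturbed problem satisfies (4.1) for $t\ge k^{-1/2}$, with a constant independent of $k$. Therefore (4.3) also holds under $\mathcal P_{k,h}$, with $p^*,L,\varepsilon$ replaced by their counterparts $p_{k,h},L_{k,h},\varepsilon_{k,h}$.

The perturbation changes $H:L^1\to\mathcal V$ by $O(k^{-1/2})$ in norm, and changes $\chi$ by $O(k^{-1/2})$ in $L^1$. Thus $L_{k,h}\to L$ in operator norm. Furthermore, $\varepsilon_{k,h}$ differs from $\varepsilon-\mathbb E_{k,h}\varepsilon$ by a centered term of norm $O(k^{-1/2})$. The Hilbert space central limit theorem and Le Cam's third lemma [19, Section 3.10] then show that
$$\frac1{\sqrt k}\sum_{j<k}\varepsilon_{k,h}(\xi^j)\to G$$
in distribution under $\mathcal P_{k,h}$. This proves the limit law.

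These normalized sums have bounded second moments. By (4.3) for the perturbed problem and Lemma 4.2, $\sqrt k\|\bar p^k-p^*\|_{\mathcal V}$ is therefore uniformly integrable. Apply Lemma 4.3 with
$$t_k=k^{-1/2},\qquad v_k=\sqrt k(\bar p^k-p^*),\qquad v_k'=\sqrt k(p_{k,h}-p^*).$$
By the extended continuous mapping theorem, $\sqrt k|\bar A^k\triangle A_{k,h}|$ converges in distribution to $\int_\Gamma|Z||\nabla p^*|^{-1}dS$. It is bounded by $C(\|v_k\|_\infty+\|v'_k\|_\infty)$, so the expectations converge as well. $\square$

**Theorem 4.2.** *Assume (R) and (4.1). Let $\hat A^k$ be any set whose indicator is a measurable function of $x$ and $\xi^0,\dots,\xi^{k-1}$. Then*
$$\sup_{\mathcal I\subset\mathcal T\text{ finite}}\ \liminf_{k\to\infty}\ \max_{h\in\mathcal I}\ \sqrt k\,\mathbb E_{k,h}|\hat A^k\triangle A_{k,h}|\ge C_*.$$
*The estimator in Theorem 4.1(ii) attains equality.*

*Proof.* Define a bounded operator $\mathcal R:\mathcal V\to L^1(\Gamma)$ by
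$$\mathcal Rv=\frac{\operatorname{sgn}(p^*)\,L^{-1}v}{|\nabla p^*|}\Big|_\Gamma .$$
Lemmas 4.2 and 4.3 give
$$\sqrt k\big(\Phi(A_{k,h})-\Phi(A^*)\big)\to\mathbb E[h\,\mathcal R\varepsilon].$$
Apply Lemma 4.4 in $L^1(\Gamma)$, with $\psi=\mathcal R\varepsilon$, $G_\psi=\mathcal RG$, $\phi_k(h)=\Phi(A_{k,h})$ and $\hat\phi_k=\Phi(\hat A^k)$. We have $\mathbb E\|\mathcal RG\|_{L^1(\Gamma)}=C_*$ and
$$\|\hat\phi_k-\phi_k(h)\|_{L^1(\Gamma)}\le|\hat A^k\triangle A_{k,h}|.$$
This proves the inequality. Equality for $\bar A^k$ follows from Theorem 4.1(ii). $\square$

**Remark 4.1.** Theorem 4.2 places no limit on computation. It covers, for example, the support of the exact solution of the sample average problem. Under its assumptions, one state solve and one adjoint solve per sample already attain the best local minimax risk.

## 5. Conclusion

We have determined the exponents with which the stochastic ADMM of [17] identifies a sparse control. With the original parameters, a false nonzero has probability $k^{-3/8+o(1)}$ at each point of the zero set with positive margin and variance. Near a regular free boundary with positive variance, the support error is $k^{-1/4+o(1)}$. Thresholding the averaged adjoint state reduces this to $O(k^{-1/2})$. Under the margin condition (4.1), a slower proximal schedule also attains the local minimax constant.

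The bounds for the sparse iterate match up to subpolynomial factors. They are not uniform as the variance tends to zero, which happens near $\partial\Omega$. All results concern the iteration in function space with fixed $\alpha>0$, and do not include finite element errors.

## References

[1] M.S. Aronna, J.M. Machado, and O. Sierra Fonseca, Asymptotic analysis of sample average approximations for optimal control problems with uncertain dynamics, *arXiv:2611.21831*, 2026.

[2] A. Bensoussan and J. Turi, Degenerate Dirichlet problems related to the invariant measure of elasto-plastic oscillators, *Appl. Math. Optim.*, **58** (2008), 1–27.

[3] B. Cadre, Kernel estimation of density level sets, *J. Multivariate Anal.*, **97** (2006), 999–1023.

[4] D. Davis, D. Drusvyatskiy, and L. Jiang, Asymptotic normality and optimality in nonsmooth stochastic approximation, *Ann. Statist.*, **52** (2024), 1485–1508.

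[5] W. Deng, H. Song, H. Wang, and J. Yang, Faster stochastic ADMM for nonsmooth composite convex optimization in Hilbert space, *arXiv:2603.09447*, 2026.

[6] J.C. Duchi and F. Ruan, Asymptotic optimality in stochastic optimization, *Ann. Statist.*, **49** (2021), 21–48.

[7] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.

[8] N.J.A. Harvey, C. Liaw, Y. Plan, and S. Randhawa, Tight analyses for non-smooth stochastic gradient descent, in: *Proceedings of the 32nd Conference on Learning Theory*, 2019.

[9] S. Lee and S.J. Wright, Manifold identification in dual averaging for regularized stochastic online learning, *J. Mach. Learn. Res.*, **13** (2012), 1705–1744.

[10] J. Milz, Sample average approximations of strongly convex stochastic programs in Hilbert spaces, *Optim. Lett.*, **17** (2023), 471–492.

[11] J. Milz and D. Walter, Empirical risk minimization for risk-neutral composite optimal control with applications to bang-bang control, *arXiv:2408.10384*, 2024.

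[12] H. Ouyang, N. He, L. Tran, and A. Gray, Stochastic alternating direction method of multipliers, in: *Proceedings of the 30th International Conference on Machine Learning*, 2013.

[13] B.T. Polyak and A.B. Juditsky, Acceleration of stochastic approximation by averaging, *SIAM J. Control Optim.*, **30** (1992), 838–855.

[14] C. Poon, J. Liang, and C.-B. Schönlieb, Local convergence properties of SAGA/Prox-SVRG and acceleration, *arXiv:1802.02554*, 2018.

[15] J. Qiu, L. Jiang, and A. Milzarek, A normal map-based proximal stochastic gradient method: Convergence and identification properties, *arXiv:2305.05828*, 2023.

[16] W. Römisch and T.M. Surowiec, Asymptotic properties of Monte Carlo methods in elliptic PDE-constrained optimization under uncertainty, *arXiv:2106.06347*, 2021.

[17] H. Song, H. Wang, J. Wu, and J. Yang, Stochastic proximal linearized ADMM for sparse distribution control problem constrained by random elliptic equation, published online April 2, 2026.

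[18] G. Stadler, Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices, *Comput. Optim. Appl.*, **44** (2009), 159–181.

[19] A.W. van der Vaart and J.A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[20] L. Xiao, Dual averaging methods for regularized stochastic learning and online optimization, *J. Mach. Learn. Res.*, **11** (2010), 2543–2596.

[21] X. Zhou, H. Yuan, C.J. Li, and Q. Sun, Stochastic modified equations for continuous limit of stochastic ADMM, *arXiv:2003.03532*, 2020.
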